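\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}

\newcommand{\agents}{\mathcal{A}}
\newcommand{\eff}{\mathcal{E}}
\newcommand{\types}{\mathcal{T}}
\newcommand{\kept}{\mathcal{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\can}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\comply}[1]{\langle #1\rangle}
\newcommand{\nxt}{{\bigcirc}}
\newcommand{\PT}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PNP}{\mathsf{P}^{\mathsf{NP}}}
\newcommand{\MC}{\mathrm{MC}}

\title{Compact, but not always tame:\\ A dichotomy for norms on tallied game structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Strategic ability under agent-specific norms is known to be checkable in polynomial time when transitions depend only on how many agents take each action. We ask what else a transition table may depend on. A \emph{tally} is a way of identifying joint actions, over a fixed finite action set, such that adding an agent at either end of the population neither creates nor erases a distinction. For every tally with polynomially many classes, we show that model checking the norm compliance logic \textsc{nchatl} is in $\PT$ or is $\PNP$-complete. It is in $\PT$ if the tally is determined by finitely many power sums of the agents' indices, or by action counts together with a product in a finite group, where in both cases the agents may have cyclically assigned roles. It is $\PNP$-complete in all other cases. We also give a tally with tables of linear size for which plain \textsc{atl} is tractable, while adding norms makes model checking $\PNP$-complete.
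\end{abstract}

\section{Introduction}

Alternating-time Temporal Logic (\textsc{atl}) \cite{AHK} describes what coalitions of agents can enforce. Its model checking problem is polynomial in the size of the transition table, but this table is exponential in the number of agents. General succinct encodings do not remove the difficulty. The problem is $\PNP$-complete for alternating transition systems and $\Delta^{\mathsf P}_3$-complete for transitions given by Boolean formulas \cite{JD,LMO}; see \cite{HMMT} for recent results on succinct systems. Another approach is to restrict how the agents interact, by means of roles \cite{PDKP} or homogeneous populations \cite{DG}.

Pedersen, Dyrkolbotn and Ka\'zmierczak \cite{PDK} combined this approach with normative systems \cite{ST,AHW}. Their tables are indexed by the number of agents taking each action, and their norms may forbid different actions to different agents. They proved that the resulting logic, \textsc{nchatl}, has polynomial model checking. They closed by suggesting that norms may be a general way to restore heterogeneity to compact formalisms without an exponential cost. This raises two questions. How much more than action counts can a table record before tractability is lost? And are norms always free when the underlying formalism is tractable?

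We answer both for a class of table formats that we call \emph{tallies}. A tally says which joint actions share a row of the table. The action set is fixed, the agents are numbered, and there is one axiom: an extra agent at the front or the back, acting in the same way in two joint actions, does not affect whether they share a row. No symmetry between agents is assumed. A tally is \emph{compact} if the number of rows is polynomial in the number of agents.

Our main result classifies all compact tallies. There are two tractable families. A \emph{moment tally} records power sums of the indices of the agents taking each action. A \emph{switch tally} records action counts and a product in a finite group. Model checking is polynomial for every tally that records no more than one of these. For every other compact tally it is $\PNP$-complete. The same boundary separates a polynomial from a stretched exponential number of different options for a coalition, and that statement needs no assumption about complexity classes. For a fixed action set, the theorem of \cite{PDK} is the simplest case of either family. The second question has a negative answer: for one compact tally, norms alone raise the complexity from $\PT$ to $\PNP$-complete.

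Several ideas come from elsewhere. Summarizing a group's choices by an equivalence class is the basis of compilation complexity in voting \cite{CLMR}, and combining independent contributions of the agents by dynamic programming is familiar from action-graph games \cite{JLB}. Our classification starts from Gromov's theorem on polynomial growth \cite{Gro}, in Grigorchuk's version for semigroups \cite{Gri}, which leads to virtually nilpotent groups. Subset sum is tractable in all such groups \cite{MNU,KLZ}, and is $\NP$-complete in every polycyclic group that is not virtually nilpotent \cite{NU}. Subset sum corresponds to a coalition without opponents. With opponents, the boundary runs inside the virtually nilpotent groups, and locating it is the main work of this paper.

Section~\ref{sec:bg} defines tallies and the logic, and collects the group theory we need. Section~\ref{sec:main} gives examples, proves the dichotomy and derives its consequences. Section~\ref{sec:concl} lists what remains open.

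\section{Formal Background}\label{sec:bg}

Fix a finite non-empty set $\Sigma$ of actions. The agents are $\agents=[n]=\{1,\dots,n\}$, and a joint action is a word $u=u_1\cdots u_n\in\Sigma^n$. We use the language of \cite{PDK},
\[
\varphi ::= \top \mid p \mid \neg\varphi \mid \varphi\lor\varphi \mid \can{C}\nxt\varphi \mid \can{C}\Box\varphi \mid \can{C}\varphi\,\mathcal U\varphi \mid \comply{C}\varphi ,
\]
where $C\subseteq\agents$. The formula $\comply{C}\varphi$ says that $\varphi$ holds when the agents bound by the norm are those in $C$.

\subsection{Tallies}

\begin{definition}
A \emph{tally} is an equivalence relation $\equiv$ on $\Sigma^*$ that relates only words of equal length and satisfies, for all words $u,v$ and all $a\in\Sigma$,
\begin{equation}\label{eq:tally}
u\equiv v \iff au\equiv av \qquad\text{and}\qquad u\equiv v \iff ua\equiv va .
\end{equation}
Its classes are called \emph{profiles}. It is \emph{compact} if the number of profiles of length $n$ is bounded by a polynomial in $n$. It is a \emph{coarsening} of a tally $\approx$ if $u\approx v$ implies $u\equiv v$.
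\end{definition}

The forward implications in (\ref{eq:tally}) say that the profile of two groups placed side by side is determined by their separate profiles. The backward implications say that one group cannot erase a distinction made within the other. The axiom constrains only the rows of a table. The entries are arbitrary, so they may ignore distinctions, as threshold rules do.

\begin{definition}
Let $e\ge1$ and $d\ge 0$. The \emph{moment tally} of period $e$ and degree $d$ identifies two words when they agree on all the sums
\[
\sum_{i\,:\,u_i=a,\ i\bmod e\,=\,r} i^{\,p} \qquad (a\in\Sigma,\ 0\le r<e,\ 0\le p\le d).
\]
Let $h:\Sigma^*\to F$ be a homomorphism into a finite group. The \emph{switch tally} of period $e$ given by $h$ identifies two words when they agree on the sums with $p=0$ and have the same image under $h$.
\end{definition}

Both are compact tallies. To check (\ref{eq:tally}), note that shifting all indices by one acts on the sums by an invertible linear map. The period divides the agents cyclically into $e$ roles. The moment tally with $e=1$ and $d=0$ is the \emph{anonymous} tally used in \cite{PDK}.

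\subsection{Normative systems}

\begin{definition}
A \emph{normative $\equiv$-structure} $H$ consists of a number $n$ of agents, a finite set $Q$ of states labelled with propositions, a transition function $\delta:Q\times(\Sigma^n/{\equiv})\to Q$, and a norm $\eta$ giving a set $\eta(q,i)\subsetneq\Sigma$ of forbidden actions for each state $q$ and agent $i$. The function $\delta$ is given as a table, with one representative word for each profile.
\end{definition}

Truth is relative to a set $A$ of complying agents. At $q$, agent $i$ chooses from $\Sigma\setminus\eta(q,i)$ if $i\in A$, and from $\Sigma$ otherwise. The strategic operators have their usual meaning \cite{AHK} in the resulting concurrent game structure, and $H,A,q\models\comply{B}\varphi$ iff $H,B,q\models\varphi$. For a fixed tally, $\MC(\equiv)$ is the problem of deciding $H,A,q\models\varphi$, given $H$, $A$, $q$ and $\varphi$. \emph{Plain} \textsc{atl} is the case where nothing is forbidden.

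One step of the game is described as follows.

\begin{definition}
A \emph{situation} consists of non-empty sets $L_1,\dots,L_n\subseteq\Sigma$ and a coalition $C\subseteq[n]$. The words in $L_1\times\dots\times L_n$ are \emph{legal}. A \emph{move} picks an action in $L_i$ for each $i\in C$. Its \emph{outcome set} is the set of profiles of the legal words that extend it. We write $\omega(n)$ for the largest number of distinct outcome sets in a situation with at most $n$ agents.
\end{definition}

\subsection{Groups}

A group is \emph{virtually nilpotent} if it has a nilpotent subgroup of finite index. Grigorchuk \cite{Gri}, extending \cite{Gro}, proved that every finitely generated cancellative semigroup of polynomial growth has a virtually nilpotent group of fractions. By (\ref{eq:tally}), the profiles of a compact tally form such a semigroup under concatenation.

Hence there is a virtually nilpotent group $G$, generated by elements named by the actions, in which \emph{two words of the same length are equal iff they are equivalent}. We call any such $G$ a \emph{group of the tally}.

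We write $G'$ for the commutator subgroup and $Z(G)$ for the centre, and use the following standard facts \cite{KM,Rob}.
\begin{itemize}
\item Subgroups and quotients of a finitely generated virtually nilpotent group are again finitely generated and virtually nilpotent. In particular, ascending chains of subgroups stabilize.
\item Such a group has a torsion-free nilpotent normal subgroup of finite index, and this subgroup embeds in a group of unitriangular integer matrices.
\item A non-trivial normal subgroup of a nilpotent group meets the centre non-trivially.
\item (Schur) If $Z(G)$ has finite index in $G$, then $G'$ is finite.
\end{itemize}
The next lemma is also well known; compare \cite{KLZ}.

\begin{lemma}\label{lem:matrix}
A finitely generated virtually nilpotent group has a faithful representation by integer matrices in which a product of $l$ generators and their inverses has entries bounded by a polynomial in $l$. Hence equality of words is decidable in polynomial time, and any finite subset maps injectively to some finite quotient.
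\end{lemma}

\begin{proof}
Induce a faithful unitriangular representation of a subgroup of finite index. Each generator becomes a block matrix with one non-zero block in each block row and column, and these blocks are unitriangular. In a product of $l$ such matrices, each non-zero block is a product of $l$ unitriangular matrices from a fixed finite set, so its entries are polynomially bounded. The finite quotients are obtained by reducing modulo a large integer. \qed
\end{proof}

\section{Tractable and intractable norms}\label{sec:main}

\subsection{Example}\label{sec:ex}

Suppose $n$ sensors are placed along a pipeline, and each stays quiet or raises an alarm. The anonymous tally tells us how many alarms there are. By Newton's identities, the moment tally of degree $d$ also tells us where they are, provided there are at most $d$. Take $d=1$, and let the next state satisfy $p_0$ iff there is no alarm and $p_i$ iff sensor $i$ alone raises one. Then $\can{\agents\setminus\{j\}}\nxt(p_0\lor p_i)$ holds exactly when $j=i$, so no two sensors are interchangeable. An anonymous structure cannot achieve this in one step for large $n$, whatever the norm. Among any $2^{|\Sigma|}$ agents, two have the same legal actions.

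For a switch tally, let each agent set a junction that permutes a fixed number of tracks. The next state may depend on how often each setting is used and on the overall permutation.

Finally, let the agents send commands to a rover on a line, to be executed in the order of their indices. A command is a pair $(x,\sigma)\in\{-1,0,1\}\times\{1,-1\}$: advance by $x$, then turn around if $\sigma=-1$. Commands compose in the infinite dihedral group, by
\[
(x,\sigma)(x',\sigma')=(x+\sigma x',\sigma\sigma').
\]
The \emph{rover tally} identifies words of the same length that give the same final position and heading. It has only $4n+2$ profiles of length $n\ge1$. Yet it is the only one of our three examples for which norms are intractable.

\subsection{Characterizing compact tallies}\label{sec:char}

Fix a compact tally and a group $G$ of it. If one agent changes its action from $b$ to $a$, the joint action is multiplied on the left by a conjugate of $ab^{-1}$. We therefore call the members of
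\[
\eff=\{\,gab^{-1}g^{-1} \mid g\in G,\ a,b\in\Sigma\,\}
\]
the \emph{effects}. This set is closed under inverses and conjugation. Let $K$ be the normal subgroup that it generates, and fix an action $t$. Then $G=K\langle t\rangle$, and every word $u$ of length $n$ satisfies
\begin{equation}\label{eq:prod}
u\,t^{-n}=\prod_{i=1}^n t^{\,i-1}(u_it^{-1})\,t^{\,1-i}.
\end{equation}

We will use one observation twice. Let $N$ be a nilpotent normal subgroup of $G$ of finite index $e$ and class $d$. For $\gamma\in K$, the commutator $t^e\gamma t^{-e}\gamma^{-1}$ lies in $N$. Since $t^e\in N$, taking $d$ further commutators with $t^e$ gives $1$. So let $Y$ be an abelian quotient of $K$ by a normal subgroup of $G$, and let $\phi$ be the automorphism of $Y$ induced by conjugation by $t$. Writing $Y$ additively, we have
\begin{equation}\label{eq:unip}
\nu^{d+1}=0, \qquad\text{where } \nu=\phi^e-1 .
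\end{equation}

\begin{lemma}\label{lem:tame}
If the effects commute with each other, then $\equiv$ is a coarsening of a moment tally. If there are finitely many effects, then it is a coarsening of a switch tally.
\end{lemma}

\begin{proof}
In the first case take $Y=K$. Then (\ref{eq:prod}) reads $ut^{-n}=\sum_i\phi^{i-1}(u_it^{-1})$. If $i-1=ej+r$ with $0\le r<e$, then (\ref{eq:unip}) gives
\[
\phi^{i-1}=\sum_{p=0}^d\binom jp\phi^r\nu^p .
\]
For fixed $r$, the coefficient $\binom jp$ is a rational polynomial in $i$ of degree $p$. Its sum over the agents with a given action and residue is therefore determined by the moment tally of period $e$ and degree $d$. So this tally determines $u$ as an element of $G$.

In the second case, $G$ permutes the finite set $\eff$ by conjugation, so the centralizer of $K$ has finite index in $G$. Hence some power $t^{e'}$ with $e'\ge1$ centralizes $K$, and $K'$ is finite by Schur's theorem. Choose a finite quotient $h:G\to F$ that is injective on $K'$. Let $u$ and $v$ agree in the switch tally of period $e'$ given by $h$. Their products (\ref{eq:prod}) have the same factors up to order, so $uv^{-1}\in K'$. As $h(uv^{-1})=1$, we get $u=v$ in $G$. \qed
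\end{proof}

In all other cases we find one of two patterns. Given a homomorphism $\theta$, we write $\bar x$ for $\theta(x)$.

\begin{definition}
A \emph{label pattern} consists of a homomorphism $\theta$ from $K$ to a finitely generated virtually nilpotent group $\Gamma$, effects $x,y$, an element $g\in G$, a central element $z\in\Gamma$ and an integer $\kappa\ge1$, such that:
\begin{enumerate}
\item $\bar x$ has infinite order and does not commute with $\bar y$;
\item $\theta(g^kyg^{-k})=z^k\bar y$ for all $k\in\Z$;
\item if $z^k$ is a product of $l$ factors from $\bar x^{\pm1},\bar y^{\pm1}$, then $|k|\le\kappa l^2$.
\end{enumerate}
A \emph{rotation pattern} consists of a surjective homomorphism $\theta:K\to\Gamma$, a finitely generated free abelian normal subgroup $V$ of $\Gamma$, and an effect $s$ such that conjugation by $\bar s$ is a non-trivial automorphism of $V$ of finite order.
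\end{definition}

\begin{lemma}\label{lem:pattern}
If there are infinitely many effects and they do not all commute, then there is a label pattern or a rotation pattern.
\end{lemma}

\begin{proof}
\emph{Case 1: $K'$ is infinite.} Take a normal subgroup of $K$ that is maximal subject to the quotient having an infinite commutator subgroup, and let $\theta:K\to\Gamma$ be the quotient map. Every proper quotient of $\Gamma$ has a finite commutator subgroup. It follows that $\Gamma$ has no non-trivial finite normal subgroup.

Let $N$ be a torsion-free nilpotent normal subgroup of finite index in $\Gamma$. Then $\Gamma'\cap N$ is non-trivial and normal in $N$, so $V=\Gamma'\cap Z(N)$ is non-trivial. It is free abelian and normal in $\Gamma$, and $\Gamma$ acts on it through the finite group $\Gamma/N$. If some effect acts non-trivially, we have a rotation pattern.

Otherwise $V$ is central. The group $\Gamma'/V=(\Gamma/V)'$ is finite, say of order $j$. By Schur's theorem $\Gamma''$ is finite, hence trivial. So $\Gamma'$ is abelian. Its torsion subgroup is finite and normal in $\Gamma$, hence trivial too. For $w\in\Gamma'$ and $\gamma\in\Gamma$ we have
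\[
(\gamma w\gamma^{-1}w^{-1})^j=\gamma w^j\gamma^{-1}w^{-j}=1,
\]
because $w^j\in V$. Thus $\Gamma'$ is central.

Choose effects $x,y$ with $z=\bar x\bar y\bar x^{-1}\bar y^{-1}\neq1$, and put $g=x$. Then $z$ is central of infinite order and $\bar x^k\bar y\bar x^{-k}=z^k\bar y$, which gives conditions 1 and 2. Sorting a product of $l$ factors turns it into $\bar x^a\bar y^bz^c$ with integers $a,b,c$ and $|c|\le l^2$. If this equals $z^k$, then $\bar x^a\bar y^b$ commutes with $\bar y$ and $\bar x$, so $a=b=0$ and $k=c$. This gives condition 3.

\smallskip
\emph{Case 2: $K'$ is finite.} Let $Y$ be $K/K'$ modulo its torsion subgroup, and write $\gamma\mapsto\hat\gamma$ for the quotient map, which has a finite kernel. Take $e,\phi,\nu$ as in (\ref{eq:unip}). The image of $\eff$ in $Y$ is infinite and is a union of finitely many $\phi$-orbits. So $\nu\ne0$.

Put $Y_\Q=Y\otimes\Q$ and $K_0=\{\gamma\in K\mid \nu\hat\gamma\in\nu^2Y_\Q\}$. This is a normal subgroup of $G$, since $\phi$ commutes with $\nu$. It is smaller than $K$, since $\nu$ is nilpotent and non-zero. Hence the equivalence relation $ab^{-1}\in K_0$ on actions has at least two classes. If $a,b$ lie in one class and $c$ in another, then $ab^{-1}=(ac^{-1})(cb^{-1})$ with both factors outside $K_0$. Therefore $\eff\setminus K_0$ generates $K$. As $K$ is not abelian, there are non-commuting $x,y\in\eff\setminus K_0$.

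Neither $\hat x$ nor $\nu\hat y$ lies in $\nu^2Y_\Q$. So there is a homomorphism $\lambda:Y\to\Z$ that vanishes on $\nu^2Y$ and on neither of these two elements. Choose a finite quotient $h:G\to F$ with $h(xy)\ne h(yx)$, and set
\[
\Gamma=F\times\Z,\qquad \theta(\gamma)=(h(\gamma),\lambda\hat\gamma),\qquad g=t^{e|F|},\qquad z=(1,\,|F|\,\lambda\nu\hat y).
\]
Condition 1 holds by the choice of $\lambda$ and $h$. Condition 2 holds because $h(g)=1$ and $\lambda\phi^{ek}=\lambda+k\lambda\nu$ for all $k\in\Z$. Condition 3 follows by comparing second coordinates. \qed
\end{proof}

\subsection{Tractable model checking}\label{sec:easy}

\begin{lemma}\label{lem:alg}
For every compact tally, $\MC(\equiv)$ is in $\PNP$. It is in $\PT$ if $\omega$ is polynomially bounded.
\end{lemma}

\begin{proof}
The usual fixed point algorithm \cite{AHK,PDK} makes polynomially many \emph{one-step queries}: given a situation and a set of profiles, does that set contain an outcome set?

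By (\ref{eq:tally}) we can append an action to a profile, and by Lemma~\ref{lem:matrix} we can compare profiles. The outcome set of a move can therefore be computed in one pass from left to right. Start with the profile of the empty word. At agent $i$, extend each current profile by the chosen action if $i\in C$, and by every action in $L_i$ otherwise. Keep one representative of each resulting profile. By compactness this takes polynomial time, so one-step queries are in $\NP$.

To answer a query deterministically, make the pass for all moves at once, keeping the family of current sets without repetitions. After $j$ agents, this is the family of outcome sets of the situation restricted to $[j]$. So it has at most $\omega(n)$ members. \qed
\end{proof}

\begin{lemma}\label{lem:few}
If $\equiv$ is a coarsening of a moment tally or of a switch tally, then $\omega$ is polynomially bounded.
\end{lemma}

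\begin{proof}
Coarsening cannot increase $\omega$, so we consider the two families themselves.

In a moment tally, a profile is a sum of integer vectors, one for each agent. An outcome set is therefore a translate of a set that depends only on the opponents. The translation vector has $e|\Sigma|(d+1)$ entries between $0$ and $n^{d+1}$, so it takes polynomially many values.

Now consider a switch tally given by $h:\Sigma^*\to F$. Once a move is fixed, give each agent a \emph{type}: its residue modulo $e$ and its set of remaining actions, which is a singleton for members of $C$. Let $\types$ be the finite set of types. A \emph{play} of a word $W\in\types^*$ picks an available action at each position. Its \emph{record} is the vector counting its pairs (residue, action), together with its image under $h$. Records are multiplied by adding the vectors and multiplying in $F$. Let $O(W)$ be the set of records of plays of $W$. It suffices to show that $O(W)$ takes polynomially many values for $|W|\le n$.

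A \emph{rule} picks one available action for each type.

\smallskip
\emph{Step 1: every record is attained by a play that splits into at most $R=2|F||\types||\Sigma|$ intervals, each following a rule.}

Order $\Sigma$, and take the lexicographically least play $u$ with the given record. An \emph{inversion} is a pair of positions $i<j$ of the same type with $u_i>u_j$. Suppose there are $|F|$ inversions whose intervals $[i,j]$ are pairwise disjoint. Number them from the left, and let $u^{(l)}$ be the result of swapping the actions in the first $l$ of them. Then $h(u^{(l)})=h(u^{(l')})$ for some $0\le l<l'\le|F|$. Cancelling the common prefix and suffix shows that swaps $l+1,\dots,l'$ together preserve the image of the segment they span. Applying only these swaps to $u$ gives a smaller play with the same record, a contradiction.

Cut $u$ greedily into maximal intervals without inversions. Any two consecutive intervals together contain an inversion, so there are fewer than $2|F|$ intervals. Within one of them, the action of each type is non-decreasing, so it changes fewer than $|\Sigma|$ times. Cutting before each change proves the claim.

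\smallskip
\emph{Step 2: removing loops.} This step follows the familiar proof of Parikh's theorem \cite{Par} for automata. Call a word of types \emph{neutral} if every rule, applied to it, gives a play with image $1$ in $F$. Let $M$ be $|F|$ raised to the number of rules. By the pigeonhole principle, every word of length $M$ has a non-empty neutral factor.

Read $W$ from the left, pushing its positions on a stack. Whenever the stack ends in a non-empty neutral word, pop the shortest such word and call its positions a \emph{packet}. After each step the stack has no non-empty neutral factor, so it holds fewer than $M$ positions. Hence packets have size at most $M$, and fewer than $M$ positions are left over at the end.

The \emph{span} of a packet is the interval from its first to its last position. We need two properties.
\begin{itemize}
\item Every position in the span of a packet $P$ belongs to $P$ or to an earlier popped packet contained in that span. This holds because the first position of $P$ stays on the stack until $P$ is popped.
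\item At most $M$ packets have positions on both sides of a given cut. This holds because each of them has a position on the stack when the cut is reached.
\end{itemize}

\emph{Step 3: counting.} Call a set $\kept$ of packets \emph{closed} if none of its members lies in the span of a packet outside $\kept$. Let $W_\kept$ be the subword of $W$ on the leftover positions and the packets in $\kept$. For a packet $P$, let $B(P)$ be the set of records obtained by playing its word according to a rule. These records have trivial $F$-component. We claim that
\begin{equation}\label{eq:union}
O(W)=\bigcup_{\substack{\kept\text{ closed}\\ |\kept|\le RM}} O(W_\kept)\cdot\prod_{P\notin\kept}B(P).
\end{equation}

Let $\kept$ be closed, and take any play that follows some rule on each packet outside $\kept$. Delete these packets in the order in which they were popped. Each is contiguous when it is deleted, and has image $1$. So the record of the play is the product of its records on $W_\kept$ and on the deleted packets. This proves the inclusion from right to left.

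For the other inclusion, take a play as in Step 1, and let $\kept$ consist of the packets that cross one of its cuts. This set is closed and has at most $RM$ members, and the play follows a rule on every other packet. So (\ref{eq:union}) holds.

A term of (\ref{eq:union}) is determined by two pieces of data. The first is the multiset of words spelled by all the packets. It does not depend on $\kept$, and takes polynomially many values because packets have bounded size. The second is $W_\kept$ together with the multiset of words spelled by the packets in $\kept$. It ranges over a finite set independent of $n$. So $O(W)$ is determined by the first multiset and a subset of that finite set. \qed
\end{proof}

\subsection{Intractable model checking}\label{sec:hard}

We now turn either pattern into a reduction. The coalition will choose a set, and the opponents will inspect it at a few places. A norm can only restrict agents one at a time, so it cannot stop the opponents from making unintended inspections. We therefore attach weights that let the table recognize the intended ones. The next lemma is a form of the neighbourliness of cyclic polytopes \cite{Gale}.

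\begin{lemma}\label{lem:weights}
Fix $r,c\ge1$. For each $m$ one can compute, in time polynomial in $m$, positive integers $w_1,\dots,w_m$ bounded by a polynomial in $m$, with the following property. If $\mu,\mu'\in\{0,\dots,c\}^m$ satisfy $\sum_i\mu_iw_i=\sum_i\mu'_iw_i$, and $\mu$ has at most $r$ non-zero entries, then $\mu=\mu'$.
\end{lemma}

\begin{proof}
Let $B=cm^{2r+1}+1$ and $w_i=\sum_{p=0}^{2r}i^pB^p$. Comparing digits in base $B$ gives $\sum_i\mu_if(i)=\sum_i\mu_i'f(i)$ for every polynomial $f$ of degree at most $2r$. Taking $f(i)=\prod_{j:\mu_j\ne0}(i-j)^2$ shows that $\mu'$ vanishes wherever $\mu$ does. Interpolation on the remaining points gives $\mu=\mu'$. \qed
\end{proof}

A \emph{template} is an expression $g_0s_1^{\varepsilon_1}g_1\cdots s_l^{\varepsilon_l}g_l$. The $g_j$ are words over $\Sigma\cup\Sigma^{-1}$, the $s_j$ are non-trivial effects written out as $fab^{-1}f^{-1}$, and the $\varepsilon_j$ are variable bits. Each setting of the bits gives a \emph{value} in $G$.

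Agents cannot play inverses. We get around this by passing to a finite quotient of polynomial size that is injective on a large ball; such quotients are studied in \cite{BM}.

\begin{lemma}\label{lem:sim}
From a template with $l$ bits one can compute in polynomial time sets $L_1,\dots,L_n\subseteq\Sigma$, of which $l$ have two elements and the rest have one. Each bit selects the action from one two-element set, and two settings of the bits that give equivalent words have the same value.
\end{lemma}

\begin{proof}
We have $(fab^{-1}f^{-1})^\varepsilon=fcb^{-1}f^{-1}$, where $c=a$ if $\varepsilon=1$ and $c=b$ otherwise. So the template is a word over $\Sigma\cup\Sigma^{-1}$ in which $l$ positions each offer two actions.

By Lemma~\ref{lem:matrix}, the matrices of all its values have entries of absolute value at most some polynomially bounded $B$. Modulo $2B+1$ there are only polynomially many matrices, so each action $a$ has a polynomially bounded order $o_a$. Replace every letter $a^{-1}$ by $o_a-1$ copies of $a$, and let $L_i$ be the set of actions offered at position $i$ of the result.

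If two settings give equivalent words, then the matrices of their values are congruent modulo $2B+1$. By the choice of $B$ they are equal. \qed
\end{proof}

A \emph{test} is a set $T\subseteq[m]$ with $1\le|T|\le7$. A \emph{verdict} is a test or one of the symbols $\mathsf{ok}$ and $\mathsf{size}$.

\begin{lemma}\label{lem:test}
Suppose there is a label pattern or a rotation pattern. Given $k\le m$ in unary, one can compute in polynomial time a situation with all $|L_i|\le2$, whose moves correspond to the subsets $X\subseteq[m]$, and a verdict for each profile, such that:
\begin{enumerate}
\item[(a)] the opponents can obtain $\mathsf{size}$ iff $|X|\ne k$;
\item[(b)] when $|X|=k$, they can obtain a test $T$ if $X\cap T=\emptyset$, and cannot if $|X\cap T|=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We construct a template. The coalition controls bits $\xi_1,\dots,\xi_m$, with $X=\{i\mid\xi_i=1\}$, and the opponents control the other bits. We give each setting a verdict that is computable in polynomial time and depends only on its value.

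This is enough. By Lemma~\ref{lem:sim}, the verdict then depends only on the profile of the corresponding legal word. The pass used in Lemma~\ref{lem:alg} lists all profiles, and also finds a legal representative for each profile that has one. Profiles without one get the verdict $\mathsf{ok}$.

\smallskip
\emph{Label pattern.} Take weights $w_1,\dots,w_{2m}$ from Lemma~\ref{lem:weights} with $r=14$ and $c=1$, and let $D=36\kappa m^2+1$. The template is
\[
\prod_{i=1}^m \bigl(g^{Dw_i}\,y\,g^{-Dw_i}\bigr)^{\alpha_i}\; x^{\xi_i}\; \bigl(g^{-Dw_{m+i}}\,y^{-1}g^{Dw_{m+i}}\bigr)^{\beta_i}.
\]
The image of its value under $\theta$ is $z^{D\Lambda}\zeta$, where
\[
\Lambda=\sum_i(\alpha_iw_i+\beta_iw_{m+i}),\qquad \zeta=\prod_i\bar y^{\,\alpha_i}\bar x^{\,\xi_i}\bar y^{\,-\beta_i}.
\]
If two settings have the same value, then $z^{D(\Lambda-\Lambda')}=\zeta'\zeta^{-1}$ is a product of at most $6m$ factors. Condition 3 gives $\Lambda=\Lambda'$, and then $\zeta=\zeta'$.

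Give the verdict $\mathsf{size}$ if $\Lambda=0$ and $\zeta\ne\bar x^k$. Give the verdict $T$ if $\alpha$ and $\beta$ both equal the indicator vector of the test $T$, and $\zeta=\bar x^k$. Give $\mathsf{ok}$ otherwise. By Lemma~\ref{lem:weights} the verdict depends only on $\Lambda$ and $\zeta$, and by Lemma~\ref{lem:matrix} it is computable in polynomial time.

We have $\Lambda=0$ exactly when all the opponents' bits are $0$, and then $\zeta=\bar x^{|X|}$. As $\bar x$ has infinite order, (a) follows. For (b), let $|X|=k$ and let $\alpha=\beta$ be the indicator vector of $T$. If $X\cap T=\emptyset$, then $\zeta=\bar x^k$. If $|X\cap T|=1$, then $\zeta=\bar x^a(\bar y\bar x\bar y^{-1})\bar x^b$ with $a+b=k-1$. This differs from $\bar x^k$, since $\bar x$ and $\bar y$ do not commute.

\smallskip
\emph{Rotation pattern.} Write $V$ additively. Let $\rho$ be conjugation by $\bar s$ on $V$, and let $o$ be its order. Summing a standard inner product over the powers of $\rho$ gives a $\rho$-invariant, integer-valued, positive definite inner product $(\cdot\mid\cdot)$ on $V$.

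Choose $v=\rho v_0-v_0\ne0$. By invariance, $v$ is orthogonal to every vector fixed by $\rho$. In particular $\rho v\neq v$. Put
\[
c_j=(v\mid v)-(v\mid\rho^jv)=\tfrac12\|v-\rho^jv\|^2,\qquad c=\max_jc_j .
\]
These are non-negative integers, $c_j=0$ iff $\rho^jv=v$, and $c_1>0$.

Take weights from Lemma~\ref{lem:weights} with $r=7$ and this $c$. Let $D=mc+1$, and fix $f\in K$ with $\bar f=v$. The template is
\[
\prod_{i=1}^m s^{\alpha_{i,1}}\cdots s^{\alpha_{i,o-1}}\;f^{Dw_i}\;s^{\xi_i}\,f .
\]
Let $r_i$ be the sum of the exponents of $s$ to the left of $f^{Dw_i}$. Whatever $X$ is, the opponents can give $r_1,\dots,r_m$ any residues modulo $o$. The image of the value under $\theta$ is $u\,\bar s^{\,r_m+\xi_m}$, where
\[
u=\sum_i\bigl(Dw_i\,\rho^{r_i}v+\rho^{r_i+\xi_i}v\bigr)\in V .
\]
If two settings have the same value, their vectors $u$ differ by an element of $V$ that is a power of $\bar s$. Such an element is fixed by $\rho$, and so is orthogonal to $v$. Hence the value determines
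\[
(v\mid u)=(v\mid v)\sum_i(Dw_i+1)-D\Lambda-\Delta,
\]
where $\Lambda=\sum_iw_ic_{r_i}$ and $\Delta=\sum_ic_{r_i+\xi_i}$. Since $0\le\Delta<D$, it determines both $\Lambda$ and $\Delta$.

Give the verdict $\mathsf{size}$ if $\Lambda=0$ and $\Delta\ne kc_1$. Give the verdict $T$ if $(c_{r_i})_i$ is $c$ times the indicator vector of the test $T$, and $\Delta=kc_1+|T|c$. Give $\mathsf{ok}$ otherwise. By Lemma~\ref{lem:weights} the verdict depends only on $\Lambda$ and $\Delta$.

If $c_{r_i}=0$, then $c_{r_i+\xi_i}=\xi_ic_1$. So $\Lambda=0$ implies $\Delta=|X|c_1$, which gives (a). If $(c_{r_i})_i$ is $c$ times the indicator vector of $T$, then
\[
\Delta=|X\setminus T|\,c_1+\sum_{i\in T}c_{r_i+\xi_i}.
\]
For $|X|=k$ this equals $kc_1+|T|c$ when $X\cap T=\emptyset$, and is smaller otherwise. This gives (b). \qed
\end{proof}

Part (b) says nothing about tests that $X$ meets more than once. The reduction is arranged so that this case does not matter.

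\begin{lemma}\label{lem:hard}
If there is a label pattern or a rotation pattern, then $\MC(\equiv)$ is $\PNP$-hard. It is $\NP$-hard already for formulas $\comply{\agents}\can{C}\nxt p$ on structures with two states. Both hold for norms that leave each agent at most two actions.
\end{lemma}

\begin{proof}
Let $\Phi$ be a 3-CNF formula. Form one \emph{block} for each variable, consisting of its two literals. Form one block for each clause, consisting of the at most seven assignments to its variables that satisfy it. Let $k$ be the number of blocks, and identify their disjoint union with $[m]$.

The \emph{basic tests} are the blocks and, for each clause and each literal $\ell$ on one of its variables, the set consisting of $\ell$ and the members of the clause's block that falsify $\ell$. They have two properties.
\begin{itemize}
\item A satisfying assignment of $\Phi$ selects one element of each block. This $k$-element set meets every basic test exactly once.
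\item A $k$-element set that meets every basic test has one element in each block, and its literals satisfy $\Phi$. Indeed, the tests for the unselected literals force each selected clause assignment to agree with the selected literals.
\end{itemize}

Apply Lemma~\ref{lem:test}, and let the norm forbid $\Sigma\setminus L_i$ to agent $i$ at every state. The two properties, with (a) and (b), give the following statement for every set $J$ of variables.
\begin{quote}
$(*)$ The coalition can avoid $\mathsf{size}$, all basic tests, and all tests $\{y\}$ with $y\in J$, iff $\Phi\land\bigwedge J$ is satisfiable.
\end{quote}
For $\NP$-hardness take $J=\emptyset$. The initial state falsifies $p$ and loops on the verdicts to be avoided. All other transitions lead to a second state, which satisfies $p$.

For $\PNP$-hardness we chain such queries through the states, in the manner of \cite{LMO}. Given variables $y_1,\dots,y_r$ of $\Phi$, define bits $b_1,\dots,b_r$ by
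\[
b_i=1 \iff \Phi\land y_i\land\bigwedge_{j<i,\ b_j=1}y_j\ \text{ is satisfiable.}
\]
If $\Phi$ is satisfiable, $b$ is the lexicographically largest value of $(y_1,\dots,y_r)$ in a satisfying assignment. Krentel \cite{Kre} proved that finding the last bit of the lexicographically largest satisfying assignment of a Boolean formula is $\PNP$-complete. Conversion to 3-CNF with auxiliary variables shows that deciding $b_r=1$ is $\PNP$-hard.

Use states $q_1,\dots,q_r$ and two absorbing states, marked by propositions $\mathit{win}$ and $\mathit{lose}$. At $q_i$, the verdict $\mathsf{size}$, the basic tests and $\{y_i\}$ lead to $\mathit{lose}$. A remaining verdict $\{y_j\}$ with $j<i$ leads to $q_j$. All others lead to $\mathit{win}$. Put
\[
\psi_0=\top,\qquad \psi_{l+1}=\can{C}\nxt\bigl(\mathit{win}\lor(\neg\mathit{lose}\land\neg\psi_l)\bigr).
\]
We claim that, under full compliance, $q_i\models\psi_l$ iff $b_i=1$, for all $l\ge i$. We use induction on $i$. By the induction hypothesis, a successor $q_j$ falsifies the formula after $\nxt$ in $\psi_l$ exactly when $b_j=1$. The claim is then $(*)$ with $J=\{y_i\}\cup\{y_j\mid j<i,\ b_j=1\}$. Hence $\comply{\agents}\psi_r$ holds at $q_r$ iff $b_r=1$. \qed
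\end{proof}

We can now state the dichotomy.

\begin{theorem}\label{thm:main}
Let $\equiv$ be a compact tally over a finite action set, and let $G$ be any group of it.
\begin{enumerate}
\item Suppose the effects commute or are finitely many. Then $\equiv$ is a coarsening of a moment tally or of a switch tally, $\omega$ is polynomially bounded, and $\MC(\equiv)$ is in $\PT$.
\item Otherwise $\equiv$ is not such a coarsening, $\omega(n)\ge2^{n^{\epsilon}}$ for some $\epsilon>0$ and all large $n$, and $\MC(\equiv)$ is $\PNP$-complete. Checking $\comply{\agents}\can{C}\nxt p$ is then $\NP$-complete, even with two states and at most two legal actions per agent.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 follows from Lemmas~\ref{lem:tame}, \ref{lem:few} and \ref{lem:alg}. In part 2, Lemma~\ref{lem:pattern} provides a pattern. The hardness results are then Lemma~\ref{lem:hard}, and the matching upper bounds were shown in the proof of Lemma~\ref{lem:alg}.

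For the bound on $\omega$, apply Lemma~\ref{lem:test} with $m=2k$. If $X\neq X'$ both have size $k$, pick $i\in X'\setminus X$. The verdict $\{i\}$ can be obtained against $X$ but not against $X'$. So a situation with polynomially many agents in $k$ has at least $\binom{2k}k\ge2^k$ outcome sets. By Lemma~\ref{lem:few}, $\equiv$ is not a coarsening of a moment tally or a switch tally. \qed
\end{proof}

\subsection{Consequences and limits}

The criterion is easy to apply. The \emph{precedence tally} records the action counts and, for all actions $a,b$, the number of pairs $i<j$ with $u_i=a$ and $u_j=b$. In combinatorics on words it is known as $2$-binomial equivalence \cite{RS}.

\begin{corollary}
\begin{enumerate}
\item For the precedence tally, model checking is in $\PT$ with two actions and is $\PNP$-complete with three or more.
\item Let $h(\Sigma)$ contain $1$ and generate a finite non-abelian group. For the tally that records both $h$ and the moments of period $1$ and degree $1$, model checking is $\PNP$-complete.
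\end{enumerate}
\end{corollary}

\begin{proof}
1. Let $\Sigma=\{a,b\}$. If $a$ occurs $j$ times, the sum of its positions is $\binom{j+1}2$ plus the number of pairs with $b$ before $a$. So the moment tally of degree $1$ determines the precedence tally.

In general, use the nilpotent group of pairs consisting of an integer vector and an integer matrix, with product
\[
(v,S)(v',S')=(v+v',\,S+S'+v\otimes v').
\]
Map each action to its unit vector paired with the zero matrix. These elements generate a group of the tally. The commutator of the two pairs above is the central element $(0,v\otimes v'-v'\otimes v)$. For distinct actions $a,b,c$, the effects $x=ab^{-1}$ and $y=cb^{-1}$ have linearly independent vectors. So they do not commute, and the effects $x^kyx^{-k}$ are all distinct.

2. Take the subgroup generated by the actions in the product of the finite group and a group of the moment tally. The finite coordinate shows that the effects do not commute. For actions $a\ne b$, the $n$ words obtained from $b^n$ by changing one letter to $a$ are pairwise inequivalent. So there are infinitely many effects. \qed
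\end{proof}

Thus the two tractable families cannot be merged, unless $\PT=\NP$. Next we show that the norms themselves can be the source of hardness.

\begin{theorem}\label{thm:rover}
For the rover tally, model checking plain \textsc{atl} is in $\PT$, while model checking with norms is $\PNP$-complete.
\end{theorem}

\begin{proof}
The infinite dihedral group is a group of this tally. The effects include all the conjugates $(2j,-1)$ of $(0,-1)$, and no two of these commute. So part 2 of Theorem~\ref{thm:main} applies.

Now let nothing be forbidden, and consider a one-step query. It is trivial if $C=\agents$. Otherwise the opponents cut $C$ into an initial run and a final run, both possibly empty, and some inner runs. A run of length $l\ge1$ can produce any $(x,\sigma)$ with $|x|\le l$.

Let the initial run advance by $x_0$, let the inner runs advance by $x_1,\dots,x_r$, and let the final run produce $(x_*,\sigma_*)$. Every opponent can step in either direction and set the heading freely. So the outcome set consists of the pairs
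\[
(x_0+y\pm x_1\pm\dots\pm x_r+\sigma x_*,\ \sigma\sigma_*)
\]
for all $|y|\le n-|C|$, all $\sigma=\pm1$ and all choices of signs.

Choosing each sign against the current partial sum gives a signed sum $x$ of $x_1,\dots,x_r$ with $|x|\le\max_j|x_j|$. Then $-x$ is a signed sum too. If a longest inner run advances by $x$ and the other inner runs stand still, the outcome set can only shrink. It therefore suffices to try $O(n^3)$ moves, one for each feasible $(x_0,x,x_*,\sigma_*)$. \qed
\end{proof}

Finally, the backward implications in (\ref{eq:tally}) cannot simply be dropped. We use padding, in the spirit of Ladner \cite{Lad}. The Exponential Time Hypothesis (ETH) implies that 3-SAT with $s$ clauses cannot be decided in time $2^{o(s)}$ \cite{IPZ}.

\begin{proposition}\label{prop:eth}
Assume ETH. There is a length-preserving equivalence on words, decidable in polynomial time, with polynomially many classes of each length and satisfying the forward implications in (\ref{eq:tally}), for which model checking is neither in $\PT$ nor $\NP$-hard.
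\end{proposition}

\begin{proof}
Choose an integer $c\geq1$ such that the $\NP$-hardness reduction for the rover tally uses $O(s^c)$ agents for $s$ clauses. Consider the infinite binary sequence that starts with $1$ and in which the distances between consecutive ones are $2^j$, repeated $j^c$ times, for $j=1,2,\dots$. Call its finite factors \emph{windows}.

Every binary word containing at most a single $1$ is a window. A window of length $n$ with two or more ones occurs within the first $O(n\log^cn)$ positions and has $O(\log^{c+1}n)$ ones. So the windows of length $n$ can be listed in polynomial time.

Add an idle action to the rover commands, and let the \emph{pattern} of a word mark its non-idle positions with ones. Identify two words of the same length if neither pattern is a window. Also identify them if they have the same pattern and their non-idle subwords are equivalent for the rover. An extension of a non-window is a non-window, so this relation has the properties stated.

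All moves with more non-idle actions than a window can hold have the same outcome set. The other moves are quasi-polynomially many, and the pass in Lemma~\ref{lem:alg} evaluates each of them. So model checking takes quasi-polynomial time, and under ETH it is not $\NP$-hard.

On the other hand, the first $l$ ones lie in a prefix of length $2^{O(l^{1/(c+1)})}$. Place the agents of the reduction at these positions, and use the norm to keep all other agents idle. This reduces 3-SAT to model checking in time $2^{O(s^{c/(c+1)})}$. A polynomial algorithm would therefore contradict ETH. \qed
\end{proof}

\section{Conclusion}\label{sec:concl}

We have determined the complexity of reasoning about norm compliance for every compact tally over a fixed action set. Anonymity is much more than tractability requires. It is enough that the effects of individual deviations commute, or that they are finitely many. Unless $\PT=\NP$, one of these conditions is also necessary. A small table is no guarantee, and neither is tractability of plain \textsc{atl}, as the rover shows. For compact tallies, the suggestion that closes \cite{PDK} thus holds on two explicit families and their coarsenings, and fails elsewhere.

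Three questions remain. Theorem~\ref{thm:rover} shows that plain \textsc{atl} has a different boundary unless $\PT=\NP$, and we have not located it. Proposition~\ref{prop:eth} rules out, under ETH, the same dichotomy for arbitrary compositional summaries, but natural subclasses, such as counts of patterns among neighbouring agents, may still have one. Lastly, our bound for switch tallies has a very large degree, and a practical algorithm would need a better analysis.

\begin{thebibliography}{99}

\bibitem{AHW} T.~{\AA}gotnes, W.~van der Hoek, M.~Wooldridge. Robust normative systems and a logic of norm compliance. \emph{Logic Journal of the IGPL} 18(1), 2010.

\bibitem{AHK} R.~Alur, T.~A. Henzinger, O.~Kupferman. Alternating-time temporal logic. \emph{Journal of the ACM} 49(5), 2002.

\bibitem{BM} K.~Bou-Rabee, D.~B. McReynolds. Asymptotic growth and least common multiples in groups. \emph{Bulletin of the London Mathematical Society} 43, 2011.

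\bibitem{CLMR} Y.~Chevaleyre, J.~Lang, N.~Maudet, G.~Ravilly-Abadie. Compiling the votes of a subelectorate. In \emph{IJCAI}, 2009.

\bibitem{DG} R.~De Masellis, V.~Goranko. Logic-based specification and verification of homogeneous dynamic multi-agent systems. \emph{Autonomous Agents and Multi-Agent Systems} 34, 2020.

\bibitem{Gale} D.~Gale. Neighborly and cyclic polytopes. In \emph{Convexity}, Proceedings of Symposia in Pure Mathematics 7, 1963.

\bibitem{Gri} R.~I. Grigorchuk. Cancellative semigroups of power growth. \emph{Mathematical Notes} 43(3):175--183, 1988.

\bibitem{Gro} M.~Gromov. Groups of polynomial growth and expanding maps. \emph{Publications Math\'ematiques de l'IH\'ES} 53, 1981.

\bibitem{HMMT} Y.~He, M.~Mittelmann, A.~Murano, M.~Thielscher. The complexity of verifying strategic abilities in succinct multiagent systems. arXiv:2610.18249, 2026.

\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, F.~Zane. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences} 63(4), 2001.

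\bibitem{JD} W.~Jamroga, J.~Dix. Do agents make model checking explode (computationally)? In \emph{Multi-Agent Systems and Applications IV}, LNAI 3690, 2005.

\bibitem{JLB} A.~X. Jiang, K.~Leyton-Brown, N.~A.~R. Bhat. Action-graph games. \emph{Games and Economic Behavior} 71(1), 2011.

\bibitem{KM} M.~I. Kargapolov, Ju.~I. Merzljakov. \emph{Fundamentals of the Theory of Groups}. Springer, 1979.

\bibitem{KLZ} D.~K\"onig, M.~Lohrey, G.~Zetzsche. Knapsack and subset sum problems in nilpotent, polycyclic, and co-context-free groups. arXiv:1507.05145, 2015.

\bibitem{Kre} M.~W. Krentel. The complexity of optimization problems. \emph{Journal of Computer and System Sciences} 36(3), 1988.

\bibitem{Lad} R.~E. Ladner. On the structure of polynomial time reducibility. \emph{Journal of the ACM} 22(1), 1975.

\bibitem{LMO} F.~Laroussinie, N.~Markey, G.~Oreiby. On the expressiveness and complexity of ATL. \emph{Logical Methods in Computer Science} 4(2), 2008.

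\bibitem{MNU} A.~Myasnikov, A.~Nikolaev, A.~Ushakov. Knapsack problems in groups. arXiv:1302.5671, 2013.

\bibitem{NU} A.~Nikolaev, A.~Ushakov. Subset sum problem in polycyclic groups. arXiv:1703.07406, 2017.

\bibitem{Par} R.~J. Parikh. On context-free languages. \emph{Journal of the ACM} 13(4), 1966.

\bibitem{PDK} T.~Pedersen, S.~Dyrkolbotn, P.~Ka\'zmierczak. Big, but not unruly: Tractable norms for anonymous game structures. arXiv:1405.6899, 2014.

\bibitem{PDKP} T.~Pedersen, S.~Dyrkolbotn, P.~Ka\'zmierczak, E.~Parmann. Concurrent game structures with roles. arXiv:1303.0792, 2013.

\bibitem{RS} M.~Rigo, P.~Salimov. Another generalization of abelian equivalence: Binomial complexity of infinite words. \emph{Theoretical Computer Science} 601, 2015.

\bibitem{Rob} D.~J.~S. Robinson. \emph{A Course in the Theory of Groups}, 2nd edition. Springer, 1996.

\bibitem{ST} Y.~Shoham, M.~Tennenholtz. On social laws for artificial agent societies: Off-line design. \emph{Artificial Intelligence} 73, 1995.

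\end{thebibliography}

\end{document}
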